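\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Analyzing Multi-task AUC Optimization via One Comparison Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Xu, Cao and Huang (2019) learn personalized attribute preferences by applying a proximal gradient method to a non-convex multi-task AUC objective. Their main guarantee is a five-part convergence theorem, argued through generalized sub-differentials. In this paper, we give an elementary analysis that evaluates one inequality at a few points. The theorem cannot be proved exactly as printed, because two of its clauses are false: we show that the grouping factor can diverge and that its steps need not vanish. We prove every other clause with no added hypothesis, and with a stronger conclusion about limit points. We recover each false clause by excluding one value from the spectra of the users' Hessians. Furthermore, we give a short proof of a generalization bound from two moments of the data. It implies the published bound for every failure probability $\delta\ge 1/400$, and a third counterexample shows that the published bound cannot hold for all $\delta$.
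\end{abstract}

\section{Introduction}
Annotators often disagree about whether an image has an attribute such as \textit{fashionable}. Yang et al.~\cite{Y19} model this by giving each user a linear ranker, written as the sum of a common factor $\theta$, a grouping factor $G$ and a personal factor $P$. They fit the rankers with a surrogate for the Area Under the ROC Curve (AUC). We take their convergence theorem \cite[Theorem 2]{Y19} as the main result, and we also treat their generalization bound \cite[Theorem 3]{Y19}.

The original convergence proof uses an explicit Lipschitz estimate, a closed form for a proximal map, a continuity lemma for singular values, and the calculus of limiting sub-differentials. A simpler proof has to address two issues.

The first is that the line search has no uniform margin. Each step lowers the objective by a positive multiple of its squared length, but the multiples may tend to zero. Summing the decreases therefore does not show that the steps vanish.

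The second is that the penalty on $G$ ignores the largest singular values, so a bounded objective does not imply bounded iterates. The induction in \cite{Y19} shows that each $G^k$ is finite, but gives no bound that is uniform in $k$.

Both issues lead to counterexamples. Our goal is thus a short proof of everything in the theorem that is true, together with a repair of the rest. Our contributions are as follows: a) We derive the convergence properties of the unchanged algorithm from one comparison inequality, using none of the four tools above. b) We prove a corrected generalization bound without symmetrization, contraction or Rademacher averages. c) We refute, by explicit examples, each clause of the two theorems that we do not prove as printed.

\section{Related Work}
\paragraph{Proximal gradient methods} The backtracking test is essentially that of Beck and Teboulle \cite{BT}. For a quadratic loss, writing the step as the minimization of the objective plus a quadratic form is the surrogate device of Daubechies, Defrise and De Mol \cite{DDD}. The closest argument to ours is that of Razaviyayn, Hong and Luo \cite[Theorem 1]{RHL}, from whom we borrow the idea of passing to the limit in function values. They require the surrogate to majorize the objective everywhere, and that theorem concerns only limit points. Stationarity of limit points is known in much more general settings \cite{KM,OW,KY}, for step rules that enforce sufficient decrease. The present line search guarantees neither global majorization nor a uniform margin. We control the steps by comparing two consecutive iterations instead. This is a quantitative use of the standard fact that a semiconcave function is differentiable wherever a smooth function touches it from below \cite{CS}.

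\paragraph{Low-rank and multi-task models} Low-rank approximation with missing entries may have no minimizer. Our divergent example is built on the matrix of Gillis and Glineur \cite[Example 2]{GG}, and related divergence is observed numerically in \cite{TTV}. A later paper by Yang et al.~\cite{Y20} establishes convergence for a different regularizer, with a ridge penalty on the weight matrix.

\paragraph{AUC generalization} Bounded differences are applied to the AUC in \cite{AG}, and data-dependent bounds appear in \cite{UAG}. Gao et al.~\cite{Gao} exploit the fact that the squared AUC loss depends on only two moments. Cao, Guo and Ying \cite{CGY} reduce uniform deviations in metric learning to norms of random matrices. Our generalization proof combines these ideas with the classical variance count for U-statistics \cite{Hoe}.

\section{Model Formulation}
In this section, we recall the model of \cite{Y19} and record the facts we need about its regularizer and its loss.

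\subsection{Notations}
We write $\norm{\cdot}$ for the Euclidean or Frobenius norm, $\ip{\cdot}{\cdot}$ for its inner product, and $\norm{\cdot}_2$ for the operator norm. A matrix $A$ has columns $A^{(i)}$ and singular values $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $\norm{A}_{1,2}=\sum_i\norm{A^{(i)}}$.

\subsection{Problem Settings}
There are $U$ users. User $i$ has $n_{+,i}\ge1$ positive instances $x_p\in\mathbb{R}^d$ and $n_{-,i}\ge1$ negative instances $x_q\in\mathbb{R}^d$. The parameter is $z=(\theta,G,P)$, where $\theta\in\mathbb{R}^d$ and $G,P\in\mathbb{R}^{d\times U}$. The weight vector of user $i$ is $W^{(i)}=\theta+G^{(i)}+P^{(i)}$. For $\lambda_1,\lambda_2,\lambda_3>0$, the objective is
\[
\F(z)=\Lo(z)+\Rg(z),\qquad \Rg(z)=\lambda_1\norm{\theta}^2+\lambda_2\Rg_2(G)+\lambda_3\norm{P}_{1,2}.
\]

\subsection{Regularization}
Given a number of groups $\kappa$, let $\Rg_2(G)=\sum_{j>\kappa}\sigma_j^2(G)$. The Eckart--Young theorem \cite{EY} states that
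\begin{equation}\label{eq:ey}
\Rg_2(G)=\min_{\rank Z\le\kappa}\norm{G-Z}^2 .
\end{equation}
The minimum is attained at a truncated SVD, and the minimizer is unique if $\sigma_\kappa(G)>\sigma_{\kappa+1}(G)$. As a squared distance to a set, $\Rg_2$ is continuous. Using the minimizer $Z$ of $G$ as a competitor for both $G+V$ and $G-V$ gives
\begin{equation}\label{eq:par}
\Rg_2(G+V)+\Rg_2(G-V)\le 2\Rg_2(G)+2\norm{V}^2 .
\end{equation}

\subsection{Empirical Loss}
Let $\Eh_i h(u)$ be the average of $h(x_p-x_q)$ over the $n_{+,i}n_{-,i}$ pairs of user $i$. Define
\[
\ell_i(w)=\Eh_i(1-w^\top u)^2,\qquad \Lo(z)=\sum_{i}\ell_i(W^{(i)}),\qquad H_i=\nabla^2\ell_i=2\,\Eh_i\,uu^\top .
\]
Thus $\Lo$ is quadratic in $z$, with a constant Hessian $H\succeq0$. The $i$th column of the $G$-block of $Hz$ is $H_i(\theta+G^{(i)}+P^{(i)})$. Every term of $\F$ is continuous and nonnegative.

\section{Optimization}
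Fix $z^0$, $\rho_0>0$ and $\alpha>1$. Given $z^k$ and a trial value $\rho$, the three subproblems of \cite{Y19} together compute a global minimizer $z^+$ of
\begin{equation}\label{eq:model}
\Phi(z)=\Lo(z^k)+\ip{\nabla\Lo(z^k)}{z-z^k}+\frac{\rho}{2}\norm{z-z^k}^2+\Rg(z).
\end{equation}
A minimizer exists because $\Phi$ is continuous and coercive, and we allow any choice of it. Starting from $\rho=\rho_k$, the line search multiplies $\rho$ by $\alpha$ and recomputes $z^+$ until
\begin{equation}\label{eq:test}
\Lo(z^+)<\Lo(z^k)+\ip{\nabla\Lo(z^k)}{z^+-z^k}+\frac{\rho}{2}\norm{z^+-z^k}^2 .
\end{equation}
It then sets $z^{k+1}=z^+$ and $\rho_{k+1}=\rho$. A zero step cannot pass this strict test, so we accept $z^+=z^k$ by convention. None of our counterexamples uses this convention.

Write $\F_k=\F(z^k)$ and $\Delta^k=z^{k+1}-z^k=(\Delta\theta^k,\Delta G^k,\Delta P^k)$, and put
\[
q_k(v)=\tfrac12\ip{v}{(\rho_{k+1}I-H)v}.
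\]
This form may be indefinite. The following proposition gives the inequality on which our analysis rests.

\begin{prop}\label{prop:one}
The line search terminates, and $\rho_k$ is nondecreasing and eventually equal to a constant $\bar\rho$. Moreover, $q_k(\Delta^k)>0$ whenever $\Delta^k\neq0$, and
\begin{equation}\label{eq:star}
\F_{k+1}+q_k(\Delta^k)\le\F(z)+q_k(z-z^k)\qquad\text{for all $k$ and $z$.}\tag{$\star$}
\end{equation}
\end{prop}

\section{Theoretical Analysis}
\textit{Complete proofs are given in the Supplementary Materials below.}

\subsection{Convergence Analysis}
We use two conditions, each only where it is named:
\begin{center}
(A) no $H_i$ has the eigenvalue $\bar\rho$;\qquad\qquad (B) no $H_i$ has the eigenvalue $0$.
\end{center}
The items below are numbered as in \cite[Theorem 2]{Y19}.

\begin{thm}\label{thm:conv}
Every run of the method has the following properties.
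\begin{itemize}
\item[1)] For each $k$ there is $C_{k+1}>0$ with $\F_{k+1}\le\F_k-C_{k+1}\norm{\Delta^k}^2$.
\item[2)] The sequences $\Delta\theta^k$, $\Delta P^k$ and $(\bar\rho I-H_i)(\Delta G^k)^{(i)}$, $1\le i\le U$, are square summable, and so tend to $0$. Under (A), the same holds for $\Delta G^k$.
\item[3)] The sequences $\theta^k$ and $P^k$ are bounded. Under (B), so is $G^k$.
\item[4)] Every limit point $z^*$ of $\{z^k\}$ is a critical point of $\F$. In fact,
\begin{equation}\label{eq:crit}
\F(z^*)\le\F(z)+\frac{\bar\rho}{2}\norm{z-z^*}^2\qquad\text{for all }z.
\end{equation}
\item[5)] For each $T\ge1$ there is $C'_T>0$ with $\min_{0\le k<T}\norm{\Delta^k}^2\le C'_T/T$, so the same bound holds for each of the three blocks. Under (A), $C'_T$ can be taken independent of $T$.
\end{itemize}
\end{thm}

As in \cite{Y19}, a point is critical if $0$ is a limiting subgradient there. By definition, this holds whenever $\F(z)\ge\F(z^*)-o(\norm{z-z^*})$.

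\begin{rem}
The published theorem asserts $\Delta G^k\to0$ without (A), and boundedness of $G^k$ without (B). Propositions~\ref{prop:osc} and~\ref{prop:div} refute these two assertions. Theorem~\ref{thm:conv} contains all its other assertions unconditionally.
\end{rem}

\begin{rem}
Since $\bar\rho=\rho_0\alpha^j$ for some integer $j\ge0$, condition (A) holds for all but countably many $\rho_0$, once the data and $\alpha$ are fixed. It also holds whenever $\rho_0>\max_i\norm{H_i}_2$. Condition (B) is more restrictive: it says that each user's differences $x_p-x_q$ span $\mathbb{R}^d$.
\end{rem}

\subsection{Generalization Bound}
Now let all instances be independent, with those of user $i$ drawn from class-conditional laws $\mathcal{D}_{+,i}$ and $\mathcal{D}_{-,i}$ supported on $\norm{x}\le\Delta_\chi$. For an independent pair from these laws, let $t_i=\ip{W^{(i)}}{x_+-x_-}$. The total expected mis-ranking loss is
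\[
\mathrm{Err}(z)=\sum_i\Big(\mathbb{P}[t_i<0]+\tfrac12\mathbb{P}[t_i=0]\Big).
\]
The parameter set and constants of \cite{Y19} are
\begin{gather*}
\Theta=\{z:\ \norm{\theta}\le\psi_1,\ \Rg_2(G)\le\psi_2,\ \norm{G}_2\le\sigma_{max},\ \norm{P}_{1,2}\le\psi_3\},\\
C=\psi_1+\sqrt{\psi_2+\kappa\sigma_{max}^2}+\psi_3,\qquad \zeta=\Delta_\chi C .
\end{gather*}
Set $K=4\zeta(1+\zeta)$, and define $m_i$ by $1/m_i=1/n_{+,i}+1/n_{-,i}$. In the notation of \cite{Y19}, $m_i=n_i\chi_i(1-\chi_i)$.

\begin{thm}\label{thm:gen}
For every $\delta\in(0,1)$, with probability at least $1-\delta$, all $z\in\Theta$ satisfy
\[
\mathrm{Err}(z)\le\Lo(z)+K\sum_i\frac1{\sqrt{m_i}}+K\sqrt{\frac{\ln(1/\delta)}{2}\sum_i\frac1{m_i}} .
\]
\end{thm}

The bound claimed in \cite[Theorem 3]{Y19} for every $\delta$ is
\begin{equation}\label{eq:pub}
\mathrm{Err}(z)\le\Lo(z)+B_1\sum_i\frac1{\sqrt{m_i}}+B_2\sqrt{\frac{\ln(2/\delta)}{\sum_i m_i}},\qquad B_1=2\sqrt2\,K,\quad B_2=\frac{5K}{\sqrt2}.
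\end{equation}

\begin{cor}\label{cor}
With probability at least $1-\delta$, the bound \eqref{eq:pub} holds on all of $\Theta$, provided that
\[
\ln\frac1\delta\le 6\,\frac{\big(\sum_i m_i^{-1/2}\big)^2}{\sum_i m_i^{-1}}\qquad\text{or}\qquad \Big(\sum_i m_i\Big)\Big(\sum_i m_i^{-1}\Big)\le25 .
\]
\end{cor}

\begin{rem}
The first condition covers every $\delta\ge e^{-6}$, hence every $\delta\ge1/400$. If the $m_i$ are equal, it covers $\delta\ge e^{-6U}$. The second covers every $\delta$ when $U=1$. Proposition~\ref{prop:gen} shows that some restriction is needed. The concentration step in \cite{Y19} uses $(\sum_i m_i)(\sum_i m_i^{-1})\le1$, whereas this product is at least $U^2$.
\end{rem}

\section{Counterexample Study}
This section shows that the restrictions above cannot be dropped. It is not used in the proofs of Theorems~\ref{thm:conv} and~\ref{thm:gen}. In all three examples, $\kappa=1$ and every negative instance is the zero vector.

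\subsection{Non-vanishing Steps}
\begin{prop}\label{prop:osc}
There is a run with $d=3$ and $U=4$ in which every subproblem has a unique solution, every step passes \eqref{eq:test}, and $\norm{\Delta G^k}\ge4/17$ for all $k$.
\end{prop}

\subsection{Unbounded Iterates}
\begin{prop}\label{prop:div}
There is a dataset with $d=U=2$ such that, for all $\lambda_1,\lambda_2,\lambda_3>0$, some initial point gives $\norm{G^k}\to\infty$ for every $\rho_0$ and $\alpha$.
\end{prop}

\subsection{Small Failure Probabilities}
\begin{prop}\label{prop:gen}
There are distributions, sample sizes, a fixed $z\in\Theta$ and $\delta\in(0,1)$ for which \eqref{eq:pub} fails with probability at least $2\delta$.
\end{prop}

\section{Conclusion}
In this paper, we use the quadratic form of the AUC loss to shorten the analysis of the multi-task method of Yang et al. It turns each proximal step into one comparison of objective values, and it reduces generalization to the estimation of two moments. Three clauses of the published theorems are false. We prove corrected versions of these, and all the remaining clauses as stated.

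\newpage
\appendix
\section*{\LARGE Supplementary Materials}

\section{Convergence Analysis}
\subsection{Proof of Proposition~\ref{prop:one}}
Since $\Lo$ is quadratic,
\[
\Lo(z^k+v)=\Lo(z^k)+\ip{\nabla\Lo(z^k)}{v}+\tfrac12\ip{v}{Hv}.
\]
So \eqref{eq:test} says that $\ip{v}{(\rho I-H)v}>0$ for $v=z^+-z^k$. In particular, $q_k(\Delta^k)>0$ for every nonzero step. Every $\rho>\norm{H}_2$ is accepted, so $\rho$ is increased only finitely often in the whole run. At $\rho=\rho_{k+1}$, the same expansion gives $\Phi(z)=\F(z)+q_k(z-z^k)$, and \eqref{eq:star} says that $z^{k+1}$ minimizes $\Phi$. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}
\textbf{Proof of 1).} Taking $z=z^k$ in \eqref{eq:star} gives
\[
\varepsilon_k:=\F_k-\F_{k+1}\ge q_k(\Delta^k)\ge0 .
\]
Set $C_{k+1}=q_k(\Delta^k)/\norm{\Delta^k}^2$, or $C_{k+1}=1$ if $\Delta^k=0$. Since $\F\ge0$, we also see that $\F_k$ decreases to a limit $\F_\infty$ and that $\sum_k\varepsilon_k\le\F_0$.

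\medskip\noindent\textbf{Proof of 2).} By \eqref{eq:model}, $\Phi$ is a $\rho_0$-strongly convex function of $(\theta,P)$ plus a function of $G$, and $z^{k+1}$ minimizes each of the two. Hence
\[
\frac{\rho_0}{2}\big(\norm{\Delta\theta^k}^2+\norm{\Delta P^k}^2\big)\le\Phi(z^k)-\Phi(z^{k+1})=\varepsilon_k-q_k(\Delta^k)\le\varepsilon_k ,
\]
so $\Delta\theta^k$ and $\Delta P^k$ are square summable.

For the $G$-block, let $M=\bar\rho I-H$, and take $k$ so large that $q_k(v)=q_{k+1}(v)=\frac12\ip{v}{Mv}$. Let $v=(0,V,0)$. Apply \eqref{eq:star} at step $k$ with $z=z^{k+1}-v$, and at step $k+1$ with $z=z^{k+1}+v$:
\begin{align*}
\F_{k+1}+\ip{M\Delta^k}{v}&\le\F(z^{k+1}-v)+\tfrac12\ip{v}{Mv},\\
\F_{k+2}&\le\F(z^{k+1}+v)+\tfrac12\ip{v}{Mv}.
\end{align*}
By \eqref{eq:par} and the quadratic expansion of $\Lo$,
\[
\F(z^{k+1}-v)+\F(z^{k+1}+v)\le2\F_{k+1}+\ip{v}{Hv}+2\lambda_2\norm{V}^2 .
\]
Let $Y_k$ be the $G$-block of $M\Delta^k$, and let $\beta=\bar\rho+2\lambda_2$. Adding the three inequalities gives
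\[
\ip{Y_k}{V}\le\varepsilon_{k+1}+\beta\norm{V}^2 .
\]
The choice $V=Y_k/(2\beta)$ yields $\norm{Y_k}^2\le4\beta\varepsilon_{k+1}$. Therefore
\[
(\bar\rho I-H_i)(\Delta G^k)^{(i)}=Y_k^{(i)}+H_i\big(\Delta\theta^k+(\Delta P^k)^{(i)}\big)
\]
is square summable. Under (A), each $\bar\rho I-H_i$ is invertible, so $\Delta G^k$ is square summable too.

\medskip\noindent\textbf{Proof of 3).} Each term of $\F(z^k)$ is at most $\F_0$, which bounds $\theta^k$, $P^k$ and the losses $\ell_i$. Under (B), each $\ell_i$ is a quadratic with positive definite Hessian, so its sublevel sets are bounded. This bounds $W^{(i)}$ along the run, and hence also $G^{(i)}=W^{(i)}-\theta-P^{(i)}$.

\medskip\noindent\textbf{Proof of 4).} Since $H\succeq0$ and $\rho_{k+1}\le\bar\rho$, inequality \eqref{eq:star} gives
\[
\F_\infty\le\F(z)+\frac{\bar\rho}{2}\norm{z-z^k}^2\qquad\text{for all $k$ and $z$.}
\]
Let $z^k\to z^*$ along a subsequence. By continuity $\F(z^*)=\F_\infty$, and \eqref{eq:crit} follows. The quadratic term in \eqref{eq:crit} is $o(\norm{z-z^*})$, so $z^*$ is critical.

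\medskip\noindent\textbf{Proof of 5).} By 1),
\[
T\min_{k<T}\norm{\Delta^k}^2\le\sum_{k<T}\norm{\Delta^k}^2\le\frac{\F_0}{\min_{k<T}C_{k+1}} .
\]
Any positive upper bound for the middle sum serves as $C'_T$. Under (A), item 2) bounds this sum independently of $T$. \qed

\section{Generalization Analysis}
\begin{lem}[McDiarmid \cite{McD}]
Let $D$ be a function of finitely many independent random variables. Suppose that changing the $j$th variable changes $D$ by at most $c_j$. Then, with probability at least $1-\delta$,
\[
D\le\E D+\sqrt{\tfrac12\ln(1/\delta)\textstyle\sum_jc_j^2}.
\]
\end{lem}

\subsection{Proof of Theorem~\ref{thm:gen}}
On $\Theta$ we have $\norm{G}^2\le\kappa\sigma_{max}^2+\psi_2$, so $\norm{W^{(i)}}\le C$. The mis-ranking loss at margin $t$ is at most $(1-t)^2$. Hence, for all $z\in\Theta$,
\[
\mathrm{Err}(z)-\Lo(z)\le D:=\sum_iD_i,\qquad D_i=\sup_{\norm{w}\le C}\big(\E\ell_i(w)-\ell_i(w)\big).
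\]

We first bound $\E D_i$. Since $(1-w^\top u)^2=1-2\ip{w}{u}+\ip{ww^\top}{uu^\top}$,
\[
D_i\le2C\,\norm{\Eh_iu-\E u}+C^2\,\norm{\Eh_iuu^\top-\E uu^\top}.
\]
Let $h$ be vector or matrix valued, with $\norm{h(u)}\le b$. Then $\E\norm{\Eh_ih-\E h}^2$ is the average, over all $p,q,p',q'$, of
\[
\E\ip{h(x_p-x_q)-\E h}{h(x_{p'}-x_{q'})-\E h}.
\]
Each term is at most $b^2$ by Cauchy--Schwarz. By independence, a term vanishes unless $p=p'$ or $q=q'$, and such terms form a fraction at most $1/n_{+,i}+1/n_{-,i}=1/m_i$ of the total. Thus $\E\norm{\Eh_ih-\E h}\le b/\sqrt{m_i}$. Taking $h(u)=u$ with $b=2\Delta_\chi$, and $h(u)=uu^\top$ with $b=4\Delta_\chi^2$, we obtain
\[
\E D_i\le(4\zeta+4\zeta^2)/\sqrt{m_i}=K/\sqrt{m_i}.
\]

Next, replace one instance of user $i$. A margin $t=w^\top u\in[-2\zeta,2\zeta]$ changes by at most $2\zeta$, and $t^2$ by at most $4\zeta^2$. So $(1-t)^2$ changes by at most $K$. A positive instance occurs in a fraction $1/n_{+,i}$ of the pairs, so it changes $D$ by at most $K/n_{+,i}$. Likewise, a negative instance changes $D$ by at most $K/n_{-,i}$. Hence $\sum_jc_j^2=K^2\sum_i1/m_i$, and Lemma 1 completes the proof. \qed

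\subsection{Proof of Corollary~\ref{cor}}
Under the first condition, the last term in Theorem~\ref{thm:gen} is at most $\sqrt3\,K\sum_im_i^{-1/2}$, and $(1+\sqrt3)K\le B_1$. Under the second, it is at most the last term in \eqref{eq:pub}, and $K\le B_1$. \qed

\section{Verification of the Counterexamples}
\subsection{Proof of Proposition~\ref{prop:osc}}
Give user 1 the four positive instances $(1,\pm1,\pm\sqrt{1/2})$, and user 2 the four positive instances $(\pm1,1,\pm\sqrt{3/2})$. Users 3 and 4 receive these instances multiplied by $-1$. Then
\[
\ell_1(w)=(1-w_1)^2+w_2^2+\tfrac12w_3^2,\qquad \ell_2(w)=w_1^2+(1-w_2)^2+\tfrac32w_3^2,
\]
and $\ell_{i+2}(w)=\ell_i(-w)$ for $i=1,2$. Take $\rho_0=2$, $\lambda_1=\lambda_2=1$ and $\lambda_3=5$. Define
\[
a_k=2^{-k}\begin{pmatrix}4\\(-1)^k\end{pmatrix},\qquad \Pi_k=\frac{a_ka_k^\top}{\norm{a_k}^2},\qquad A_k=\begin{pmatrix}\frac12(I+\Pi_k)\\[2pt] a_k^\top\end{pmatrix}\in\mathbb{R}^{3\times2}.
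\]
We show by induction that the run started at $(0,[A_0,-A_0],0)$ has $z^k=(0,[A_k,-A_k],0)$ and $\rho_k=2$. Assume this at step $k$, and solve \eqref{eq:model} with $\rho=2$.

The four users' gradients sum to zero, so the new $\theta$ is $0$. Up to sign, the first two coordinates of each gradient form a column of $\Pi_k-I$, and the third has absolute value at most $4$. Each gradient thus has norm at most $\sqrt{17}<\lambda_3$, so the new $P$ is $0$.

The gradient step in $G$ gives
\[
\tilde G=G^k-\tfrac12\nabla_G\Lo(z^k)=[B,-B],\qquad B=\begin{pmatrix}I\\a_{k+1}^\top\end{pmatrix}.
\]
By \eqref{eq:ey}, the $G$-subproblem minimizes $\norm{G-\tilde G}^2+\norm{G-Z}^2$ over all $G$ and all $Z$ of rank at most one. For fixed $Z$, the unique solution is $G=(\tilde G+Z)/2$, with value $\frac12\norm{\tilde G-Z}^2$. The matrix $B^\top B=I+a_{k+1}a_{k+1}^\top$ has a simple top eigenvalue, with eigenvector $a_{k+1}$. So the unique best $Z$ is $[B\Pi_{k+1},-B\Pi_{k+1}]$, and the new $G$ is $[A_{k+1},-A_{k+1}]$.

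Finally, $2I-H_i$ equals $\diag(0,0,1)$ for $i=1,3$ and $\diag(0,0,-1)$ for $i=2,4$. Hence
\[
\tfrac12\ip{\Delta^k}{(2I-H)\Delta^k}=4^{-k}\big(2^2-(3/2)^2\big)>0,
\]
so the step passes \eqref{eq:test}. This completes the induction. The $(1,2)$ entry of $G^k$ is $2(-1)^k/17$, which gives $\norm{\Delta G^k}\ge4/17$. \qed

\subsection{Proof of Proposition~\ref{prop:div}}
Give user 1 the positive instances $(1,1)$ and $(1,-1)$, and user 2 the positive instance $(0,1)$. With $W=[W^{(1)},W^{(2)}]$, we have
\[
\Lo=\norm{N}^2,\qquad N=\begin{pmatrix}W_{11}-1&0\\W_{21}&W_{22}-1\end{pmatrix}.
\]
Choose $t>0$ so small that $\eta:=t(1+\lambda_1^{-1/2}+\lambda_2^{-1/2})+t^2/\lambda_3<1$. Start from
\[
\theta^0=0,\qquad P^0=0,\qquad G^0=\begin{pmatrix}1&1/t\\t&1\end{pmatrix}.
\]
Since $G^0$ has rank one, $\F_0=t^2$. We claim that no $z^*=(\theta,G,P)$ with $\F(z^*)\le t^2$ satisfies \eqref{eq:crit}.

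Suppose that one does. By the SVD, write $G=Z+E$ with $\rank Z\le1$, $\norm{E}^2=\Rg_2(G)$ and $EZ^\top=Z^\top E=0$. For $j=1,2$,
\[
|Z_{jj}-1|\le|N_{jj}|+|\theta_j|+|E_{jj}|+|P_{jj}|\le\eta<1,
\]
so $Z_{jj}\ne0$. By \eqref{eq:ey} and \eqref{eq:crit}, the smooth function
\[
V\mapsto\Lo(\theta,G+V,P)+\lambda_2\norm{E+V}^2+\frac{\bar\rho}2\norm{V}^2
\]
is minimized at $V=0$. Hence $N=-\lambda_2E$, and so $NZ^\top=Z^\top N=0$. The entries
\[
(NZ^\top)_{11}=N_{11}Z_{11},\qquad(Z^\top N)_{22}=Z_{22}N_{22},\qquad(NZ^\top)_{21}=N_{21}Z_{11}+N_{22}Z_{12}
\]
show in turn that $N_{11}$, $N_{22}$ and $N_{21}$ vanish. Thus $N=E=0$.

Now apply \eqref{eq:crit} at $z=((1-s)\theta,G,(1-s)P)$, where the loss is $O(s^2)$. As $s\downarrow0$, this gives
\[
s\big(2\lambda_1\norm{\theta}^2+\lambda_3\norm{P}_{1,2}\big)\le O(s^2),
\]
so $\theta=0$ and $P=0$. Then $W=Z$ has rank at most one, whereas $N=0$ gives $\det W=1$. This contradiction proves the claim.

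By \eqref{eq:star}, a zero step would produce a point excluded by the claim, so none occurs. By item 4) of Theorem~\ref{thm:conv}, the run has no limit point either. Therefore $\norm{z^k}\to\infty$. Since $\theta^k$ and $P^k$ are bounded, $\norm{G^k}\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:gen}}
Take $d=2$ and $\Delta_\chi=\psi_1=\psi_2=\psi_3=\sigma_{max}=1$, so that $B_1$ and $B_2$ are absolute constants. Choose integers $n\ge32B_1^2$ and $U>12B_2$. Let $n_{+,i}=n_{-,i}=n$, so that $m_i=n/2$. Draw each positive instance uniformly from $\{e_1,-e_1\}$, where $e_1=(1,0)^\top$, and fix $z=(e_1,0,0)\in\Theta$. Then $\mathrm{Err}(z)=U/2$.

Let $\delta=2^{-nU-1}$. With probability $2\delta$, every positive instance equals $e_1$, and then $\Lo(z)=0$. On this event, the right side of \eqref{eq:pub} equals
\[
B_1U\sqrt{\frac2n}+B_2\sqrt{\frac{2(nU+2)\ln2}{nU}}\le\frac U4+3B_2<\frac U2 .
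\]
So \eqref{eq:pub} fails with probability at least $2\delta$. \qed

\end{document}
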